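# On the Robustness Attainable by Gradient and Curvature Regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Input-gradient, Jacobian, cross-Lipschitz and curvature regularizations control a classifier only at the data points. This paper determines how much adversarial robustness they can deliver for smooth models. We replace the score at a test point by the value of a symmetric zero-sum game, computable in polynomial time, and show that this doubles the order to which a regularizer is valid. When the higher derivatives of the score are bounded by $B$, the certified radius grows from $B^{-1/2}$ to $B^{-1/3}$ for gradient penalties, and from $B^{-1/3}$ to $B^{-1/5}$ for curvature penalties. For linearly parameterized models, the same game lets a polynomial-time learner match ideal adversarial training, within logarithmic factors, at all radii up to $B^{-1/5}$. In particular, polynomial classifiers of degree four can be learned robustly and efficiently, although their adversarial examples are hard to find. Under a planted clique conjecture, no efficient regularizer or learner improves on $B^{-1/5}$, and learning at degree six must lose a power of the dimension in the radius.

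**Index Terms**—Adversarial robustness, regularizations, certification, polynomial classifiers, computational complexity

## 1 Introduction

Small perturbations of the input can change the predictions of deep neural networks (DNNs) [1]. Adversarial training [2] counters this by fitting the worst perturbation of each instance. In its ideal form it finds a robust model whenever the model class contains one. However, it has to solve a non-convex problem for every instance, and the local attacks used in practice may miss the solution.

Regularizations are a cheaper alternative. They penalize the input-gradient [3], the Jacobian [4], a cross-Lipschitz functional [5] or the curvature [6]. Guo *et al.* [7] related these four penalties on rectified linear networks through a second-order model of the loss, and found curvature regularization to be the strongest in their binary experiments.

It remains unclear what such penalties guarantee at a finite distance from the data. A model can be flat at an instance and change sign close to it, which is a form of gradient masking [8]. In this paper, we ask when efficient training can match ideal adversarial training, and whether any efficient regularizer can improve on curvature. We answer both questions for smooth models. The main observation is that the classifier can be made robust without ever finding or removing the adversarial examples of the trained model.

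Our contributions are as follows.

- We give a polynomial-time prediction rule under which a gradient penalty certifies robustness regardless of the Hessian. Under the same rule, a curvature penalty certifies robustness regardless of the third and fourth derivatives.
- We give a distribution-free, polynomial-time learner for linearly parameterized models with fifth derivative at most $B$. If some model is robust at radius $r$, the learner attains radius $\min\{r,B^{-1/5}\}$ up to logarithmic factors.
- We deduce that polynomial classifiers of degree three and four in dimension $d$ are efficiently robustly learnable. The radius loses a factor $O(\log d)$ for $l_2$ attacks and $O(\log^{3/2}d)$ for $l_\infty$ attacks. To our knowledge, such guarantees were known only up to degree two [9].
- We prove, under a planted clique conjecture, that the radius $B^{-1/5}$ is optimal for all efficient regularizers and learners. The positive results also hold for multi-class classification.

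## 2 Robustness and Regularizations

### 2.1 Learning in the Presence of an Adversary

Fix $p\in[2,\infty]$. We write $\|\cdot\|$ for the $l_p$ norm on $\mathbb R^d$, $d\ge2$, and $\mathbb B(x,r)$ for its closed balls. The *robust accuracy at radius $r$* of a classifier is the probability, over a labeled instance $(x,y)$, that it predicts $y$ on all of $\mathbb B(x,r)$.

Statistically, robust learning is possible at the usual VC rates [10], [11]. Computationally, it reduces to online learning when an exact attack is available [12]. Efficient learners are known for halfspaces [13] and for polynomials of degree two. For the latter, Awasthi *et al.* [9] lose a factor $O(\sqrt{\log d})$ in the $l_\infty$ radius and leave higher degrees open. These methods need to find adversarial examples, at least approximately, and from degree three on this involves intractable tensor problems [14]. Smoothing with random noise needs no attack [15], [16], but its general polynomial-time guarantees lose a power of $d$ in the radius. Hardness of robust learning is known for cryptographically constructed tasks [17], [18].

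Our classifiers perform an optimization at test time. Many heuristic defenses of this kind have proved fragile [19]. The closest idea in spirit is Tramèr's conversion of a detector into a classifier [20], which searches for a nearby accepted point and is not efficient.

### 2.2 Regularizers and Notations

A binary classifier predicts the sign of a score $f$. For a multilinear form $A$, let $\|A\|$ be the supremum of $|A[w_1,\dots,w_j]|$ over unit vectors. Let $B_j$ bound $\|\nabla^jf\|$ on $\mathbb B(x,\rho)$. For $z$ in this ball, Taylor's theorem gives

$$|f(z)-f(x)|\le\rho\|\nabla f(x)\|+\tfrac12B_2\rho^2,\tag{1}$$

$$|f(z)-f(x)|\le\rho\|\nabla f(x)\|+\tfrac12\rho^2\|\nabla^2f(x)\|+\tfrac16B_3\rho^3.\tag{2}$$

Bounds of this type underlie the existing derivative-based certificates [5], [21].

The four regularizers control the local terms in these bounds. If $f$ is the difference of the two logits, then $\|\nabla f\|_2$ is the local cross-Lipschitz constant, which is at most $\sqrt2$ times the Frobenius norm of the Jacobian. If $f$ is the difference of the two probabilities, then $yf=2e^{-\mathcal L}-1$ for the cross-entropy loss $\mathcal L$. In that case $\|\nabla f\|\le2\|\nabla\mathcal L\|$ and $\|\nabla^2f\|\le2\|\nabla\mathcal L\|^2+2\|\nabla^2\mathcal L\|$.

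Some smoothness is necessary, since a rectified linear network can be locally constant, with opposite signs, at two arbitrarily close points. Gradient regularization has also been observed to work much better with smooth activations [22].

We assume that derivatives up to order four can be evaluated in polynomial time. Our algorithms use real arithmetic and solve convex programs to a stated additive accuracy by the ellipsoid method [23]. We put $\kappa=1$ for $p=2$ and $\kappa=2$ otherwise.

## 3 Binary Classification

### 3.1 Robustness of the Game Value

Let $m\in\{1,2\}$. A polynomial $q$ of degree at most $2m$ has a *polar form* $\hat q$. This is the unique symmetric function of $2m$ points that is affine in each point and satisfies $\hat q(w,\dots,w)=q(w)$ [24]. We hand half of its arguments to each of two players.

A *strategy* is a distribution $X$ on $\mathbb R^d$ with finite second moments, and $\delta_x$ denotes the point mass at $x$. For independent $a\sim X$ and $b\sim Y$, the payoff is

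$$Q_q(X,Y)=\mathbb E\,\hat q(a,b)\quad(m=1),\qquad Q_q(X,Y)=\mathbb E\,\hat q(a,a,b,b)\quad(m=2).$$

Let $\mathrm{dist}(X,z)$ be the $l_p$ norm of the vector with entries $\sqrt{\mathbb E(a_i-z_i)^2}$, and put $\mathcal S(z,R)=\{X:\mathrm{dist}(X,z)\le R\}$. With $q_z$ the Taylor polynomial of $f$ at $z$ of degree $2m$, our new score is

$$V_R^{(m)}f(z)=\max_{X\in\mathcal S(z,R)}\ \min_{Y\in\mathcal S(z,R)}Q_{q_z}(X,Y).\tag{3}$$

**Lemma 3.1** (Properties of the game).

*(a) The payoff is symmetric, linear in $q$, and affine in the first two moments of each strategy. The value (3) is computable to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) For $\Delta=b-x$ with $b\sim Y$,*
$$Q_q(\delta_x,Y)=q(x)+\tfrac12\mathbb E\nabla q(x)[\Delta]+\tfrac{m-1}{12}\mathbb E\nabla^2q(x)[\Delta,\Delta].$$

*(c) If $m=2$ and $X$ has mean $\mu$ and covariance $\Sigma$, then*
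$$Q_q(X,X)=\tfrac23q(\mu)+\tfrac13\mathbb E_{g\sim N(0,\Sigma)}\,q(\mu+g).$$

*(d) If $m=2$ and $X,Y\in\mathcal S(z,R)$, then $|Q_q(X,Y)|\le\kappa^2\sum_{l=0}^4\|\nabla^lq(z)\|R^l/l!$.*

By part (b), the payoff of $\delta_x$ involves only $m$ derivatives at $x$. Either player may use this strategy. A flat point near $z$ therefore determines the value of the game, even though the predictor does not know where that point is.

**Proposition 3.1** (Certificates of doubled order). *Let $f$ be $C^3$ in (4) and $C^5$ in (5). For every $x$ and every $z\in\mathbb B(x,\rho)$,*

$$|V^{(1)}_\rho f(z)-f(x)|\le\rho\|\nabla f(x)\|+\tfrac23B_3\rho^3,\tag{4}$$

$$|V^{(2)}_\rho f(z)-f(x)|\le\rho\|\nabla f(x)\|+\tfrac\kappa3\rho^2\|\nabla^2f(x)\|+\tfrac\kappa9B_5\rho^5.\tag{5}$$

The proofs are in Appendices A and B. The proposition applies to smooth networks of any depth, however they were trained. If $yf(x)$ exceeds the right-hand side, the sign of the game value is correct on the whole ball.

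As an example, $f(w)=1-Kw^2$ has zero gradient at $0$ and changes sign at distance $K^{-1/2}$. Its polar form is $1-Kab$. The game on any interval containing $0$ has value exactly $1$, however large $K$ is.

Suppose that the margin is $1$, the penalized derivatives are $O(1)$ at $x$, and all derivatives are bounded by $B\ge1$ nearby. Then the certified radii have the following orders.

| Penalized at $x$ | Predicting with $f$ | Predicting with the game |
|---|---|---|
| Gradient | $B^{-1/2}$ | $B^{-1/3}$ |
| Gradient and Hessian | $B^{-1/3}$ | $B^{-1/5}$ |

Thus gradient regularization followed by the game certifies the same order as curvature regularization alone.

No prediction rule gets more from these penalties. The polynomials $\psi_1(t)=1-6t^2+4t^3$ and $\psi_2(t)=1-20t^3+30t^4-12t^5$ satisfy $\psi_m(0)=1$ and $\psi_m(1)=-1$, with $m$ vanishing derivatives at both points. For $\rho\le1$, all derivatives of $\psi_m(w/\rho)$ are $O(\rho^{-2m-1})$ on $[-1,1]$.

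### 3.2 Regularization versus Adversarial Training

Ideal adversarial training succeeds whenever a robust model exists, even one that is far from flat. We now compete with such a model. Let $f_\theta=\langle\theta,\phi(\cdot)\rangle$ with $\theta\in\Theta=\{\theta\in\mathbb R^D:\|\theta\|_2\le\Lambda\}$. This covers linearized networks, polynomial classifiers, and DNNs whose final layer alone is optimized, as in [7, Proposition 3.4].

**Assumption 1.** *There is $\theta^*\in\Theta$ such that, for almost every $(x,y)$, all $w,w'\in\mathbb B(x,r)$ and all $\theta\in\Theta$,*
$$1\le yf_{\theta^*}(w)\le M\,yf_{\theta^*}(w'),\qquad\|\phi(w)\|_2\le1,\qquad\|\nabla^5f_\theta(w)\|\le B.$$

The number $M$ bounds the relative variation of the robust score, and $M=\Lambda$ is always valid. The learner knows $\phi,r,\Lambda,M$ and $B$.

**An attack whose failure is a certificate:** By Lemma 3.1(c), decreasing $Q_q(X,X)$ amounts to an attack by Gaussian noise with adversarial mean and covariance. This problem is non-convex. However, its stationary points are good strategies in the game, and Frank–Wolfe steps [25] find them.

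**Lemma 3.2** (A local attack). *Let $q$ have degree at most four, $R>0$ and $M\ge1$. Put $J=2\lceil\log_2(36M)\rceil+1$ and $R_j=(1+j/J)R$. Consider the inequalities*
$$Q_q(X,X)\ge0.4,\qquad Q_q(Y,Y)\le4M\,Q_q(X,X),\qquad X,Y\in\mathcal S(x,2R).\tag{6}$$
*By solving $O(M\log 2M)$ convex programs, one can find either a violation of (6), or strategies $X_1,\dots,X_J$ such that:*

1. *$Q_q(X_j,Y)\ge0.08$ for all $j$ and all $Y\in\mathcal S(x,R_j)$;*
2. *$X_j\in\mathcal S(x,R_{j-1})$ for more than half of the indices $j$.*

**Proposition 3.2** (Efficient robust learning). *Under Assumption 1, there is a learner with running time polynomial in $d,D,M,\log\Lambda$ and $1/\varepsilon$ that, with probability at least $1-\varepsilon$, outputs a polynomial-time classifier with robust accuracy at least $1-\varepsilon$ at radius*
$$\rho=\frac{c\,\min\{r,B^{-1/5}\}}{\beta\log 2M}.$$
*Here $c>0$ is absolute, $\beta=2$ for $p=2$, and $\beta=O(\sqrt{\log 2dM})$ for $p>2$.*

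For polynomials of degree four we have $B=0$. The bound on the relative variation can also be removed.

**Proposition 3.3** (Polynomials of degree four). *Suppose that a polynomial $f^*$ of degree at most four satisfies $yf^*\ge1$ on $\mathbb B(x,r)$ almost surely. Let $2^L$ bound $r$, $1/r$, and the magnitudes of the coefficients and input coordinates. In time polynomial in $d$, $L$ and $1/\varepsilon$, one can learn, with probability at least $1-\varepsilon$, a polynomial-time classifier with robust accuracy at least $1-\varepsilon$ at radius*
$$\Omega(r/\log d)\quad(p=2),\qquad\Omega(r/\log^{3/2}d)\quad(2<p\le\infty).$$

See Appendices C and D. The margin may be exponentially small relative to the coefficients, and it does not affect the radius. The class contains all networks with two hidden layers and square activations, of any width.

**Beyond curvature:** A better penalty or a stronger attack might be expected to go further. We rule this out for $p=2$. We use the partite hypergraph planted clique conjecture of Brennan and Bresler [26], in its form for circuits.

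**Conjecture 1.** *Split $N$ vertices into $k\le N^{1/2-\Omega(1)}$ known parts of equal size, and include each 5-element set as an edge independently with probability $1/2$. Polynomial-size circuits have advantage $o(1)$ in distinguishing this hypergraph from one with a clique planted on one uniformly random vertex from each part.*

**Lemma 3.3** (Twin points). *Assume Conjecture 1. Let $n$ range over twentieth powers, and let $n^{-1/50}\le\vartheta\le\pi/4$. Let $T$ denote a 5-linear form on $\mathbb R^{n+1}$, and let $u,u'$ denote 5-tuples of unit vectors. There are laws $P_0,P_1$ of $(T,u)$ such that:*

1. *under $P_0$, $\|T-u_1\otimes\dots\otimes u_5\|\le0.1$;*
2. *there is a random triple $(T,u,u')$ with $\|T\|=O(\vartheta^{-5})$ and $\|u-u'\|\le3\vartheta$ for which $(T,u)$ and $(-T,u')$ both have law $P_1$;*
3. *polynomial-size circuits distinguish $P_0$ from $P_1$ with advantage $o(1)$.*

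Call a polynomial-time algorithm a *robustness test* if it reads a polynomial $f$ of degree five and a point $x$, and accepts whenever $1\le f\le3$ on $\mathbb B(x,1/50)$. This includes any efficiently computable regularizer, with a threshold that such functions pass. In the next two statements, $B_0$ and $C$ are absolute constants and $B_0\le B\le d^{1/60}$.

**Proposition 3.4** (Optimality among regularizers). *Assume Conjecture 1. For every robustness test and infinitely many $d$, there are a polynomial $f$ of degree five and points $x,x'$ with the following properties. All derivatives of $f$ are bounded by $B$ on $\mathbb B(x,1)$, we have $\|x-x'\|\le CB^{-1/5}$, and the test accepts both $(f,x)$ and $(-f,x')$.*

No prediction rule, efficient or not, can honor both acceptances at radius $CB^{-1/5}$. Conversely, Markov's inequality for polynomials shows that checking $f(x)\ge1$ and $\|\nabla f(x)\|,\|\nabla^2f(x)\|=O(1)$ is a robustness test. By (5), it certifies radius $\Omega(B^{-1/5})$. Curvature regularization with the game is therefore optimal up to a constant factor.

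**Proposition 3.5** (Optimality among learners). *Assume Conjecture 1 and fix $\eta>0$. Consider any polynomial-time learner that outputs polynomial-time classifiers of any form. For infinitely many $d$, there is a distribution on which its expected robust accuracy at radius $CB^{-1/5}$ is at most $1/2+\eta$. The distribution satisfies Assumption 1 with $r=1/50$, $M=3$, $\Lambda\le B$ and two explicit polynomial features of degree six.*

The proofs are in Appendices E and F. Taking $B=d^{1/60}$ shows that robust learning at degree six must lose a power of $d$, in contrast with Proposition 3.3.

## 4 Multi-class Classification

Now let $g_1,\dots,g_K$ be the logits, and put $f_{kl}=g_k-g_l$. For each $k<l$, we apply a binary rule from Section 3 to $f_{kl}$ to decide whether $k$ beats $l$. We predict the class that beats all others, and an arbitrary class if there is none.

**Proposition 4.1** (Multi-class guarantees).

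*(a) If $f_{yl}(x)$ exceeds the right-hand side of (4), applied to $f_{yl}$, for every $l\ne y$, then the rule based on $V^{(1)}_\rho$ predicts $y$ on $\mathbb B(x,\rho)$. The same holds for (5) and $V^{(2)}_\rho$.*

*(b) Propositions 3.2 and 3.3 hold for linearly parameterized and polynomial logits, respectively, when their hypotheses are imposed on every $f_{yl}$ with $l\ne y$. The radius is unchanged, and the running time is polynomial in $K$.*

See Appendix G. Only derivatives of pairwise differences appear. The cross-Lipschitz functional and its second-order analogue thus suffice, and the radius incurs no additional factor depending on $K$.

## 5 Conclusions

We have studied how much robustness can be obtained efficiently from local information about a smooth classifier. The findings are as follows.

- Predicting with a symmetric game doubles the order of the certificates given by gradient and curvature regularizations.
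- For linearly parameterized models, a local attack followed by this game matches ideal adversarial training up to radius $B^{-1/5}$, within logarithmic factors. For polynomials of degree four, it does so at every radius.
- Under Conjecture 1, no efficient regularizer or learner improves the exponent $1/5$ for Euclidean attacks.

The results are theoretical, and the second-order game uses $d^4$ derivatives. We leave open the learning of degree five and the necessity of the logarithmic factors.

## Appendix A: Proof of Lemma 3.1

We first record three facts about strategies. By the triangle inequality in each coordinate,
$$|\mathrm{dist}(X,z)-\mathrm{dist}(X,x)|\le\|z-x\|.\tag{7}$$
Next, $\mathrm{dist}(X,z)^2$ is convex under mixing, because it is the $l_{p/2}$ norm of a vector that is affine in $X$. Finally, if $a\sim X\in\mathcal S(z,R)$, then linear and bilinear forms satisfy
$$|\mathbb EA[a-z]|\le\|A\|R,\qquad|\mathbb EA[a-z,a-z]|\le\kappa\|A\|R^2.\tag{8}$$

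The first bound follows from Jensen's inequality, and the second is immediate for $p=2$. For $p>2$, write $a_i-z_i=s_i\xi_i$ with $\mathbb E\xi_i^2=1$ and $\|s\|\le R$. Grothendieck's inequality, whose constant is less than $2$ (see [27]), gives
$$\Big|\sum_{i,j}A_{ij}s_is_j\,\mathbb E\xi_i\xi_j\Big|\le2\max_{e,e'\in\{\pm1\}^d}\sum_{i,j}A_{ij}s_is_je_ie'_j\le2\|A\|R^2.$$

*Proof of the lemma.* For any center $z$,
$$\hat q(w_1,\dots,w_{2m})=\sum_{I\subseteq\{1,\dots,2m\}}\frac{(2m-|I|)!}{(2m)!}\,\nabla^{|I|}q(z)\big[(w_i-z)_{i\in I}\big].\tag{9}$$
Indeed, the right-hand side is symmetric and multi-affine. The coefficients with $|I|=l$ sum to $1/l!$, so its diagonal is $q$.

(a) The algebraic properties follow from (9). The first two moments about $z$ of the strategies in $\mathcal S(z,R)$ form the set
$$\{(\mu,S):S\succeq\mu\mu^T,\ \|\mathrm{diag}\,S\|_{p/2}\le R^2\}.$$
This is an explicit convex body with efficient separation. The inner problem in (3) is a linear optimization over it. Its value is concave in the moments of $X$, so the outer problem is a convex program as well [23].

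(b) Use (9) with center $x$. Only subsets of the arguments of the second player contribute.

(c) Use (9) with center $\mu$. A term containing exactly one argument of either player has mean zero. Hence
$$Q_q(X,X)=q(\mu)+\tfrac16\langle\nabla^2q(\mu),\Sigma\rangle+\tfrac1{24}\langle\nabla^4q,\Sigma\otimes\Sigma\rangle.$$
By the Gaussian moment formula, $\mathbb E\,q(\mu+g)$ is the same expression with coefficients $\frac12$ and $\frac18$.

(d) Apply (8) to each term of (9), first for $b$ and then for $a$. ∎

## Appendix B: Proof of Proposition 3.1

*Proof.* Put $q=q_z$. Since $\delta_x\in\mathcal S(z,\rho)$ and the payoff is symmetric,
$$\min_YQ_q(\delta_x,Y)\le V^{(m)}_\rho f(z)\le\max_YQ_q(\delta_x,Y).$$
Here $Y$ ranges over $\mathcal S(z,\rho)$, which is contained in $\mathcal S(x,2\rho)$ by (7). Lemma 3.1(b) and (8) give
$$|Q_q(\delta_x,Y)-q(x)|\le\rho\|\nabla q(x)\|+(m-1)\tfrac\kappa3\rho^2\|\nabla^2q(x)\|.$$
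By Taylor's theorem,
$$\|\nabla^l(q-f)(x)\|\le B_{2m+1}\rho^{2m+1-l}/(2m+1-l)!.$$
Replacing $q$ by $f$ therefore costs $(\frac16+\frac12)B_3\rho^3$ when $m=1$. When $m=2$, it costs $(\frac1{120}+\frac1{24}+\frac\kappa{18})B_5\rho^5\le\frac\kappa9B_5\rho^5$. ∎

## Appendix C: Proof of Lemma 3.2 and Proposition 3.2

*Proof of Lemma 3.2.* Write $Q=Q_q$ and $t=1/(32M)$. Start from $X=\delta_x$ and run stages $j=1,\dots,J$. In stage $j$, repeat the following steps.

1. Check (6) for the pair $(X,\delta_x)$.
2. Find $Y\in\mathcal S(x,R_j)$ that minimizes $Q(X,Y)$ to within $0.02$.
3. If $Q(X,Y)\ge Q(X,X)/4$, set $X_j=X$ and end the stage.
4. Otherwise, check (6) for $(X,Y)$ and replace $X$ by the mixture $X'=(1-t)X+tY$.

If a check fails, return the violation. Otherwise, property 1 holds because $0.4/4-0.02=0.08$.

To count the steps, define
$$\omega_j(X)=R_j^2-\mathrm{dist}(X,x)^2,\qquad\Phi_j(X)=Q(X,X)/\omega_j(X).$$
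Since $\omega_j$ is concave and $\omega_j(Y)\ge0$, step 4 gives $\omega_j(X')\ge(1-t)\omega_j(X)>0$. It also gives
$$Q(X',X')\le\big[(1-t)^2+\tfrac12t(1-t)+4Mt^2\big]Q(X,X).$$
Consequently,
$$\Phi_j(X')\le(1-\tfrac t2+8Mt^2)\Phi_j(X)=(1-\tfrac t4)\Phi_j(X).$$
Passing to the next stage cannot increase the potential.

Initially $\Phi_1\le q(x)/R^2$. Every $X$ that passes step 1 in stage $j$ has $\Phi_{j+1}(X)\ge q(x)/(36MR^2)>0$, because $R_{j+1}\le3R$. The potential thus falls by a factor of at most $36M$ in total, which bounds the number of steps by $O(M\log2M)$.

Finally, suppose that $\mathrm{dist}(X_j,x)>R_{j-1}$. Then
$$\omega_j(X_j)<R_j^2-R_{j-1}^2\le R_{j+1}^2-R_j^2,$$
so $\Phi_{j+1}(X_j)\le\Phi_j(X_j)/2$. This happens at most $\log_2(36M)<J/2$ times, which proves property 2. ∎

*Proof of Proposition 3.2.* Put
$$s=\min\{r,B^{-1/5}\},\qquad R=s/(2\beta),\qquad\rho=R/(2J).$$
Let $q_\theta$ be the Taylor polynomial of $yf_\theta$ at $x$ of degree four. The inequalities (6) for $q_\theta$ are linear in $\theta$.

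**Step 1: Parameters near $\theta^*$ satisfy (6).** Let $\theta\in\Theta$ with $\|\theta-\theta^*\|_2\le1/4$. Let $\ell\ge1$ be the minimum of $yf_{\theta^*}$ on $\mathbb B(x,r)$. On $\mathbb B(x,s)$ we have $|q_\theta-yf_{\theta^*}|\le\frac14+\frac1{120}\le\frac13$, and therefore
$$\tfrac23\ell\le q_\theta\le U:=\tfrac43M\ell.\tag{10}$$
It suffices to prove
$$0.4\ell\le Q_{q_\theta}(X,X)\le1.6M\ell\qquad\text{for all }X\in\mathcal S(x,2R).\tag{11}$$
We use Lemma 3.1(c), noting that $\mu\in\mathbb B(x,s)$.

For $p=2$, express $g$ in an eigenbasis of $\Sigma$. Replace its independent standard normal variables by variables equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. This preserves all moments up to order four. After the replacement,
$$\|\mu+g-x\|\le\|\mu-x\|+\sqrt{3\operatorname{tr}\Sigma}\le2\,\mathrm{dist}(X,x)\le s,$$
so (11) follows from (10).

For $p>2$, let $\Gamma=1+\max_i|g_i|/\sqrt{\Sigma_{ii}}$, reading $0/0$ as $0$. Then $\|\mu+g-x\|\le2R\Gamma=s\Gamma/\beta$. By the Gaussian tail bound and a union bound, some $\beta=O(\sqrt{\log2dM})$ with $\beta\ge2$ ensures
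$$\mathbb E[\Gamma^4\mathbf 1_{\Gamma>\beta}]\le1/(100M).$$
If $\Gamma\le\beta$, then (10) applies at $\mu+g$. Otherwise, we use Chebyshev's bound: a quartic bounded by $U$ on $[-1,1]$ is at most $8Ut^4$ in absolute value at $t\ge1$. Along the line through $x$ and $\mu+g$, this gives $|q_\theta(\mu+g)|\le8U\Gamma^4$. Hence
$$\tfrac49\ell-\frac{8U}{300M}\le Q_{q_\theta}(X,X)\le U+\frac{8U}{300M},$$
which implies (11).

**Step 2: A failed attack gives robustness.** For $\theta\in\Theta$, let $h_\theta(z)$ be the sign of the median of the values
$$V^{(2)}_{R_j-\rho}f_\theta(z),\qquad j=1,\dots,J,$$
each computed to within $0.01$. Suppose that Lemma 3.2, applied to $q_\theta$, returns strategies. Fix $z\in\mathbb B(x,\rho)$ and an index $j$ as in property 2. Since $R_{j-1}=R_j-2\rho$, inequality (7) gives
$$X_j\in\mathcal S(z,R_j-\rho)\subseteq\mathcal S(x,R_j).$$

Let $\tilde q$ be the Taylor polynomial of $yf_\theta$ at $z$. Then $\|\nabla^l(q_\theta-\tilde q)(z)\|\le B\rho^{5-l}/(5-l)!$ for $l\le4$. By Lemma 3.1(d) and the binomial theorem, the two payoffs differ on $\mathcal S(z,R_j-\rho)$ by at most $4BR_j^5/120\le1/30$. Thus $Q_{\tilde q}(X_j,Y)>0.04$ for every $Y$ in that set.

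The maximizing player can use $X_j$ if $y=1$, and the minimizing player can use it if $y=-1$. In both cases, $yV^{(2)}_{R_j-\rho}f_\theta(z)\ge0.04$. This holds for more than half of the indices, so $h_\theta(z)=y$.

**Step 3: Learning.** We follow the cutting-plane template of [9], [12], [13]. Start the ellipsoid method from $\Theta$. If the center $\theta$ is outside $\Theta$, cut it off. Otherwise, run Lemma 3.2 on fresh examples, and cut as soon as a violation is returned.

By Step 1, no cut removes a point of $\Theta$ within distance $1/4$ of $\theta^*$. Since $\|\theta^*\|_2\ge1$, these points contain a ball of radius $1/8$. The volume argument therefore bounds the number of centers by $H=O(D^2\log8\Lambda)$.

Output $h_\theta$ once a center survives $\lceil\varepsilon^{-1}\ln(H/\varepsilon)\rceil$ consecutive examples. A center on which the attack succeeds with probability greater than $\varepsilon$ survives with probability at most $\varepsilon/H$. A union bound and Step 2 complete the proof. ∎

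## Appendix D: Proof of Proposition 3.3

*Proof.* Let $\xi$ be uniform on $[-\tau,\tau]^d$ with $\tau=r/(2\sqrt d)$, so that $\|\xi\|\le r/2$. The polynomial $\bar f(w)=\mathbb Ef^*(w+\xi)$ has degree at most four, and $y\bar f\ge1$ on $\mathbb B(x,r/2)$.

Fix $w$ in that ball, and expand in products of Legendre polynomials:
$$yf^*(w+\xi)=\sum_{|\alpha|\le4}c_\alpha L_\alpha(\xi/\tau).$$
On the cube we have $|L_\alpha|\le1$ and $\mathbb EL_\alpha^2=\prod_i(2\alpha_i+1)^{-1}\ge1/81$. The left-hand side is nonnegative there, so $|c_\alpha|\le81\,y\bar f(w)$.

Every point of $\mathbb B(x,r)$ has the form $w+\xi'$ with $\|\xi'/\tau\|_\infty\le4\sqrt d$. At such a point, each of the $O(d^4)$ polynomials $L_\alpha$ is $O(d^2)$. For all $w'\in\mathbb B(x,r/2)$, it follows that
$$y\bar f(w')\le\max_{\mathbb B(x,r)}yf^*\le O(d^6)\,y\bar f(w).$$

Take $\phi$ to be the vector of monomials of degree at most four, scaled to have norm at most one on the relevant balls. Then $\bar f$ satisfies Assumption 1 at radius $r/2$, with $M=O(d^6)$, $B=0$ and $\log\Lambda=O(L+\log d)$. Now apply Proposition 3.2. ∎

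## Appendix E: Proof of Lemma 3.3

*Proof.* **The two laws.** Let $G$ be a 5-tensor with independent standard normal entries. A union bound over a constant-scale net of each sphere gives $\|G\|\le C_0\sqrt n$ with probability at least $1-e^{-n}$, for an absolute $C_0$. Put $\sigma=1/(10C_0\sqrt n)$. In both laws we condition on this event, which is invariant under $G\mapsto-G$.

For $P_0$, take independent uniform unit vectors $u_i$, and set $T=u_1\otimes\dots\otimes u_5+\sigma G$. Property 1 follows.

For $P_1$, take independent uniform orthonormal pairs $(u_i,v_i)$. Put $c=\cos\vartheta$, $s=\sin\vartheta$ and $u_i'=cu_i+sv_i$. Let $Z$ be the tensor in $\bigotimes_i\mathrm{span}(u_i,u_i')$ whose value, with $u_i'$ in the slots $i\in I$ and $u_i$ in the other slots, is
$$Z_I=c^{|I|}\quad(|I|\le2),\qquad Z_I=-c^{5-|I|}\quad(|I|\ge3).$$
Set $T=Z+\sigma G$, and let $P_1$ be the law of $(T,u)$. The pair $(u,u')$ is exchangeable, and swapping its members turns $Z$ into $-Z$. Hence $(-T,u')$ also has law $P_1$.

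Since $v_i=(u_i'-cu_i)/s$, the coefficient of $Z$ with $v_i$ in the slots $I$ and $u_i$ elsewhere is
$$\lambda_{|I|}=s^{-|I|}\sum_{I'\subseteq I}(-c)^{|I|-|I'|}Z_{I'}.$$
Thus $\lambda_0=1$, $\lambda_1=\lambda_2=0$, and $|\lambda_j|\le(2/s)^j$. Together with $\|u-u'\|\le\sqrt5\,\vartheta$, this proves property 2.

**The reduction.** Let $k=n^{9/20}$. Take an instance of Conjecture 1 with $5n$ vertices and $5k$ parts, and form five groups of $k$ parts. The sets with one vertex in each group index a tensor of independent fair bits. In the planted case, the bits on $C_1\times\dots\times C_5$ equal one, where $|C_i|=k$. Put $v_i=\mathbf 1_{C_i}/\sqrt k$. We apply four transformations.

*1. Conversion to Gaussians, as in [26], [28].* Let $\tau=1/\ln n$, let $\varphi$ be the standard normal density, and let $\tilde\varphi$ be the density of $N(\tau,1)$ conditioned on $[-\frac12\ln n,\frac12\ln n]$. For large $n$ we have $\tilde\varphi\le2\varphi$. Replace each one by a sample from $\tilde\varphi$, and each zero by a sample from $2\varphi-\tilde\varphi$. Fair bits become standard normal. The planted bits become $N(\tau,1)$, up to a total variation error of $o(1)$ in all.

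*2. Cloning.* Adjoin 15 independent standard normal tensors, and apply a normalized $16\times16$ Hadamard matrix whose first column is constant. Given the clique, this yields 16 independent tensors with unit variance and mean $\tau/4$ on the planted entries. Assign one to each of the 16 sets $I\subseteq\{1,\dots,5\}$ with $|I|\ge3$.

*3. Contraction.* For $|I|=j$, contract the modes outside $I$ with $\mathbf 1/\sqrt n$. The result is a standard normal tensor plus the signal
$$\tfrac\tau4k^{j/2}(k/\sqrt n)^{5-j}\bigotimes_{i\in I}v_i=\tfrac\tau4n^{(11j-10)/40}\bigotimes_{i\in I}v_i.$$
For $j=3,4,5$ and large $n$, this coefficient exceeds $|\lambda_j|/\sigma=O(n^{1/2+j/50})$. Multiply by a suitable number in $[-1,1]$, restore unit variance with fresh noise, and scale by $\sigma$. We obtain $\lambda_j\bigotimes_{i\in I}v_i+\sigma G_I$, with independent standard normal tensors $G_I$.

*4. Assembly.* Add a coordinate $e_0$ to each mode. Use the tensor for $I$ as the block that has $e_0$ exactly in the modes outside $I$. Fill the blocks with $|I|\le2$ with fresh $N(0,\sigma^2)$ entries, and add $e_0^{\otimes5}$. Apply an independent uniformly random orthogonal map $O_i$ to each mode, and output the tensor together with $u_i=O_ie_0$.

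Up to total variation $o(1)$, the output has law $P_0$ without a clique and law $P_1$ with one. This proves property 3. ∎

When circuits read these samples, we round them to the nearest multiples of $2^{-n}$. Before conditioning, each coordinate has a polynomially bounded density, so sampling with polynomially many bits changes the rounded laws by $o(1)$. The constants below leave room for this rounding.

The block $I=\{1,2,3\}$ also shows that attacks are hard at degree three. The cubic $1+(\lambda v_1\otimes v_2\otimes v_3+\sigma G_I)[w_1,w_2,w_3]$ is positive on the unit ball for $\lambda=0$. For $\lambda=\lambda_3=-(c^2+c^3)/s^3$, it changes sign within distance $O(\vartheta)$ of the origin.

## Appendix F: Proof of Propositions 3.4 and 3.5

Let $F(T,w)=2T[w_1,\dots,w_5]$. Property 1 of Lemma 3.3 gives
$$1\le F\le3\quad\text{within distance }1/50\text{ of any sample from }P_0,\tag{12}$$
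even if both $T$ and $w$ are perturbed. Indeed, the rank-one part of $F/2$ lies in $[0.98^5,1.02^5]$, and the rest is at most $0.12\cdot1.02^5$ in absolute value.

Within distance one of a sample from either law, $F$ and all its derivatives are $O(\vartheta^{-5})$. We choose $\vartheta=C_1B^{-1/5}$, with $C_1$ large enough that they are at most $B/2$. Both constructions below have $d=O(n^5)$, so $B_0\le B\le d^{1/60}$ puts $\vartheta$ in the range of Lemma 3.3.

*Proof of Proposition 3.4.* By (12), the test accepts $(F(T,\cdot),u)$ under $P_0$. It therefore accepts with probability $1-o(1)$ under $P_1$. By a union bound, some twin triple is accepted both as $(T,u)$ and as $(-T,u')$. Take $f=F(T,\cdot)$, $x=u$ and $x'=u'$. ∎

*Proof of Proposition 3.5.* An instance consists of two blocks of the form $(T,w)$. The two features are $F/B$ evaluated on each block, and $\Lambda=B$. For a sign $y$, write $y(T,w)=(yT,w)$.

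Let $\zeta=\eta/4$. Call a pair of laws $(P_0',P_1')$ *admissible* if $P_i'\le P_i/(1-\zeta)$ pointwise. For such a pair, draw a uniform label $y$ and independent blocks $\xi_i\sim P_i'$. Let $\mathcal D_1$ have instances $(y\xi_0,y\xi_1)$, and let $\mathcal D_2$ have instances $(y\xi_1,y\xi_0)$. By (12), both satisfy Assumption 1 with the stated parameters.

Suppose that, for all large $n$, a learner using $N$ examples has expected robust accuracy above $1/2+\eta$ at radius $3\vartheta$ on all these distributions. Consider the following experiment. Train on $\mathcal D_1$, evaluate the classifier at a fresh point $(y\xi_0,-y\xi_1)$, and accept if it outputs $y$.

Given $\xi_1=(T,u)$, draw its twin $u'$ from the conditional law in Lemma 3.3. The block $(yT,u')=-y(-T,u')$ is within $3\vartheta$ of $y\xi_1$. The law of $(-T,u')$ is within total variation $\zeta$ of $P_1$, and hence within $2\zeta$ of $P_1'$. The experiment therefore accepts with probability at least $1/2+\eta-2\zeta$.

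Now exchange $P_0'$ and $P_1'$ throughout the experiment. The same argument, applied to $\mathcal D_2$ with label $-y$, bounds the acceptance probability by $1/2-\eta+2\zeta$. The two experiments differ in $2N+2$ independent blocks. Change these one at a time, and fix all other randomness by averaging. This gives a circuit $A$, of a fixed polynomial size, with
$$\mathbb E_{P_1'}A-\mathbb E_{P_0'}A\ge\gamma:=\eta/(2N+2).\tag{13}$$

It remains to amplify this advantage, for which we use the hardcore argument of [29]. The rounded samples lie in a finite set, so the admissible pairs form a compact convex set. By the minimax theorem, a single mixture $\bar A$ of such circuits satisfies (13) for all admissible pairs.

Let $\pi_i$ be the quantile function of $\bar A$ under $P_i$. Let $P_1'$ keep the lowest $1-\zeta$ fraction of its values, and let $P_0'$ keep the highest. Then
$$\frac1{1-\zeta}\int_0^{1-\zeta}\big(\pi_1(t)-\pi_0(t+\zeta)\big)\,dt\ge\gamma.$$
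Hence $\pi_1(t)\ge\pi_0(t+\zeta)+\gamma$ for some $t$. Under $P_1$, we have $\bar A\ge\pi_1(t)$ with probability at least $1-t$. Under $P_0$, we have $\bar A\le\pi_0(t+\zeta)$ with probability at least $t+\zeta$.

Averaging $O(\gamma^{-2}\log(1/\zeta))$ circuits drawn from the mixture estimates $\bar A$ to within $\gamma/3$, except with probability $\zeta/4$. Thresholding midway between the two quantiles distinguishes $P_1$ from $P_0$ with advantage at least $\zeta/2$. Fixing the sampled circuits contradicts Lemma 3.3. ∎

## Appendix G: Proof of Proposition 4.1

*Proof.* For (a), apply Proposition 3.1 to $f_{yl}$ if $y<l$, and to $f_{ly}=-f_{yl}$ otherwise. Class $y$ beats every other class at each $z\in\mathbb B(x,\rho)$, so it is the unique prediction.

For (b), run Lemma 3.2 on all $K-1$ differences $f_{yl}$ of each example. Every violation is a linear cut that is valid near $\theta^*$, by Step 1 of Appendix C. If no violation is returned, Step 2 shows that $y$ wins all its comparisons throughout the ball. Step 3 is unchanged. For polynomial logits, the averaging in Appendix D commutes with taking differences, so it bounds the relative variation of all $f_{yl}$ at once. ∎
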